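# The Price of Not Knowing the Noise Level in CDMA Detection and the Ising Linear Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a detector must lose by not being told the noise variance in Code Division Multiple Access (CDMA) with $N$ chips, unbiased bits, Gaussian noise and independent Gaussian or binary chip values. The loss, or regret, is the excess cross-entropy per bit over the informed Bayesian detector. Averaged over an interval of loads, the optimal regret is of order $1/N$ at almost every noise level, and we find its constant. For bounded loads and a compact range of noise levels, one blind detector has regret $O(N^{-1/2})$ at every load. This exponent cannot be improved. At every point of the equilibrium first order line, for suitable numbers of users, every blind detector has regret at least $N^{-1/2}/\mathrm{polylog}\,N$ at one of two neighbouring noise levels. The same worst-case exponent holds for the generalisation error of the Ising linear perceptron.

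## I. Introduction

Bayesian inference requires the noise level, which a receiver usually has to learn from the data it is decoding. Neirotti and Saad [1], extending Kabashima's algorithm [2], gave a message passing detector that reads this level off the received power. They also observed a first order line ending in a critical point, and strong finite size effects. We ask how close any such detector can come, at finite size, to one that knows the noise.

There are $K$ users and $N$ chips, and the load is $K/N$. The receiver observes $A$ and

$$y=Ab+\nu,\qquad A_{\mu k}=s_{\mu k}/\sqrt N. \tag{1}$$

Here $b$ is uniform on $\{\pm1\}^K$ and $\nu\sim\mathcal N(0,\theta I)$. The $s_{\mu k}$ are independent, and either all standard normal or all uniform on $\{\pm1\}$.

Let $m^\theta=\mathbb E_\theta[b\mid A,y]$. A *blind detector* is any function $\hat m(A,y)\in(-1,1)^K$, of any computational cost, that does not depend on $\theta$. Its regrets are

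$$R_K(\theta)=\frac1K\sum_{k}\mathbb E_\theta\ln\frac{1+b_km^\theta_k}{1+b_k\hat m_k},\qquad S_K(\theta)=\frac1K\mathbb E_\theta\|\hat m-m^\theta\|^2. \tag{2}$$

The first is the excess cross-entropy of the soft outputs. If the rows of $A$ are read as patterns for an Ising linear perceptron, the second is the excess generalisation error. Pinsker's inequality gives $S_K\le2R_K$.

For standard normal $z$, put

$$M(\gamma)=1-\mathbb E\tanh(\gamma+\sqrt\gamma z),\qquad H(\gamma)=\mathbb E\ln\big(1+e^{-2\gamma-2\sqrt\gamma z}\big),$$

so that $H'=-M/2$. The steady state equation of Ref. [1] at load $\beta$ is

$$1/\gamma=\theta+\beta M(\gamma). \tag{3}$$

Its solutions are the stationary points of $V(\gamma)=\frac12(\theta\gamma-\ln\gamma)-\beta H(\gamma)$. The *equilibrium first order line* $\mathcal L$ is the set of $(\beta,\theta)$ where $V$ has more than one global minimiser. This is the line relevant to optimal detectors. It should be distinguished from the line where the iteration of Eq. (3) jumps. Define

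$$\phi=-M-2M',\qquad \kappa(\gamma,\beta)=2/\gamma^2-4\beta\phi(\gamma). \tag{4}$$

Off $\mathcal L$, we write $\kappa_\beta$ for the value at the minimiser.

We prove three results.

1. For $(\beta_1,\theta)$ and $(\beta_2,\theta)$ off $\mathcal L$, the regret of a fixed blind detector, summed over $\beta_1N<K\le\beta_2N$, tends to $\frac12\ln(\kappa_{\beta_2}/\kappa_{\beta_1})$. This detector needs only a positive lower bound on $\theta$. The limit can be beaten only on a null set of noise levels (Theorem 1).
2. The same detector has regret $O(N^{-1/2})$ for bounded loads and $\theta$ in a compact range (Theorem 2).
3. At every point of $\mathcal L$, for suitable $K$, no blind detector improves on $N^{-1/2}$ by more than a power of $\ln N$, even if only two noise levels are possible (Theorem 3).

The informed detector was analysed by Tanaka [3], and his formulae were proved in Refs. [4,5]. Adaptive message passing is known to match its informed counterpart as $N\to\infty$ [6], and the noise variance can be estimated at rate $N^{-1/2}$ [7]. Lee and Deb [8] obtain efficient empirical Bayes estimates of the prior when $K=o(N^{2/3})$. Sharp regret bounds are known for independent observations [9]. We know of no earlier regret lower bound for Eq. (1) at proportional load.

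Several tools are borrowed. The expansion of a mixture's redundancy follows Clarke and Barron [10], and the "almost every" converse follows Rissanen [11]. The sum over loads is an area theorem in the spirit of Ref. [12]. We also use decoupling by revealed bits [13], cavity interpolation [14], Lindeberg's replacement and Stein's characterisation of the normal law.

## II. Cavity equations

This section computes the Fisher information about $\theta$ for all but about $\sqrt N$ values of $K$. The small size of the exceptional set is what gives Theorem 3.

We use one result on the informed detector, Theorem 2 of Ref. [5]. If $(\beta,\theta)\notin\mathcal L$, $K/N\to\beta$ and $b'$ is a posterior sample, then $|b\cdot b'|/K\to1-M(\gamma)$ in probability, where $\gamma$ minimises $V$. In particular,

$$\mathbb E(b\cdot b'/K)^2\to(1-M(\gamma))^2. \tag{5}$$

The left side is monotone in the noise variance, so Eq. (5) also holds along variances $\theta_N\to\theta$.

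**Lemma 1.**

(a) Equation (3) has at most three solutions. The function $\gamma^2|M'(\gamma)|$ has a unique, nondegenerate maximum $1/\beta_c$, attained at $\gamma_c$. The line $\mathcal L$ has a point with load $\beta$ if and only if $\beta>\beta_c$.

(b) $\mathcal L$ meets each line parallel to an axis in a countable set. On $\mathcal L$ there are two minimisers $\gamma_1<\gamma_2$, which are the limits from larger and smaller loads respectively. They satisfy $\kappa(\gamma_1,\beta)>\kappa(\gamma_2,\beta)$.

*Proof.* Let $c_p=\mathbb E\,\mathrm{sech}^p(\sqrt\gamma z)$ and $\omega_p=\mathbb E[z^2\mathrm{sech}^p(\sqrt\gamma z)]/c_p>0$. Then $2\gamma c_p'=(\omega_p-1)c_p$. A Gaussian shift gives $M=e^{-\gamma/2}c_1$ and $M'=-e^{-\gamma/2}c_3$. With $\lambda=\beta\gamma^2|M'|$, we obtain

$$2V''=\frac{1-\lambda}{\gamma^2},\qquad \phi=\frac{M(1-\omega_1)}\gamma,\qquad \partial_\gamma\kappa=-\frac{4(1-\lambda+\lambda\omega_3)}{\gamma^3}. \tag{6}$$

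Now $c_3(e^t)$ is proportional to $\int\mathrm{sech}^3(e^{u+t/2})\exp(u-e^{2u}/2)\,du$. The integrand is jointly log-concave, so the integral is log-concave in $t$ by Prékopa's theorem. Hence $\ln\lambda$ has negative second derivative in $\ln\gamma$. Also $\lambda\to0$ at both ends. Thus the maximum is unique and nondegenerate, $V''$ has at most two zeros, and $V'$ has at most three.

For $\beta\le\beta_c$, $V$ is strictly convex. For $\beta>\beta_c$, the minimisers move from $\infty$ to $0$ as $\theta$ increases, and they avoid the interval where $\lambda>1$. They therefore cannot always be unique. This proves (a).

Since $V'$ increases strictly with $\beta$ and $\theta$, minimisers decrease with both. This gives countability and the one-sided limits.

On $\mathcal L$, the integrals of $V''$ and $\gamma V''$ over $[\gamma_1,\gamma_2]$ vanish. If $\gamma_a,\gamma_b$ are the zeros of $V''$, then $V''$ has the sign of $(\gamma-\gamma_a)(\gamma-\gamma_b)$. Therefore

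$$0<\int_{\gamma_1}^{\gamma_2}V''\,\frac{(\gamma-\gamma_a)(\gamma-\gamma_b)}{\gamma}\,d\gamma=\gamma_a\gamma_b\int_{\gamma_1}^{\gamma_2}\frac{V''}\gamma\,d\gamma .$$

By Eq. (6), $\kappa(\gamma_1,\beta)-\kappa(\gamma_2,\beta)$ exceeds eight times the last integral. ∎

We now couple systems with different numbers of users. Fix $B$, and take $K_{\max}=\lceil(B+1)N\rceil$ users with columns $a_k$. Let $\mathcal F_K$ be generated by all columns, by $y^K=\nu+\sum_{k\le K}a_kb_k$, and by the bits $b_k$ with $k>K$. Passing from $\mathcal F_K$ to $\mathcal F_{K-1}$ reveals $b_K$, which amounts to removing that user.

Write $\langle\cdot\rangle_K$ for the posterior average given $\mathcal F_K$, dropping $K$ when it is clear. Superscripts $1,2,\dots$ label independent posterior samples, called replicas. Each replica has the same joint law with the data as the truth.

Fix a function $f$ with bounded first and second derivatives, and let $\zeta(x)=(x^2-\theta)/(2\theta^2)$. Define

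$$X=\frac1{\sqrt N}\sum_\mu\zeta(\nu_\mu),\qquad Z=\langle X\rangle,\qquad T=\langle f(X)\rangle,$$

$$m=\langle b\rangle,\qquad v=\theta+\frac{\langle\|b-m\|^2\rangle}N,\qquad F=\frac{\|\langle\nu\rangle\|^2}{N\theta^2}.$$

Thus $\sqrt NZ$ is the derivative of the log-likelihood in $\theta$. For $x=b$ or $x=\nu$, put $\tilde x=x-\langle x\rangle$ and

$$u^x=\frac{\langle x\rangle\cdot\tilde x}N,\qquad D^x_{ll'}=\frac{\tilde x^l\cdot\tilde x^{l'}-\delta_{ll'}\langle\|\tilde x\|^2\rangle}N .$$

We omit the superscript when $x=b$. A superscript minus denotes the system with the last chip deleted and all normalisations unchanged.

Constants may depend on $B$, on test functions, and on a compact range for $\theta$. The symbol $\tilde O$ also hides a fixed power of $\ln N$.

Call $Y$ *tame* if $\|Y\|_p\le Cp^C$ for all $p\ge1$. The variables $X$, $\nu_\mu$ and $\|A\|$ are tame, as are products and conditional expectations of tame variables. Truncating $Y$ at a power of $\ln N$ gives

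$$\mathbb E|Y|D=\tilde O(\mathbb ED+1/N) \tag{7}$$

whenever $D\ge0$ has polynomially bounded second moment.

Let $e_K$ be the sum of $1/N$, of $\mathbb E\|m-m^-\|^2/N$, and of the following terms. They are taken for $x=b,\nu$, both with and without the last chip:

- the increments $\mathbb E(\langle f(X)\rangle_K-\langle f(X)\rangle_{K-1})^2$ and $\mathbb E\|\langle x\rangle_K-\langle x\rangle_{K-1}\|^2/N$;
- the fluctuations $\mathbb E\langle(u^x)^2+(D^x_{11})^2+(D^x_{12})^2\rangle_J$, for $J=K,K-1$.

**Lemma 2.** $\sum_{2\le K\le BN}e_K=\tilde O(1)$.

*Proof.* The increments are martingale increments, so they sum to $O(1)$.

Revealing $b_K$ changes $\langle Y\rangle$ with conditional mean square $\|\mathrm{Cov}(Y,b_K)\|^2/(1-m_K^2)$. For $Y=b$ or $Y=f(X)$, exchangeability of the users gives

$$\mathbb E\|\mathrm{Cov}_K(Y,b)\|_{\rm F}^2\le K\,\mathbb E\|\langle Y\rangle_K-\langle Y\rangle_{K-1}\|^2. \tag{8}$$

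Since $N^2\langle(D^x_{12})^2\rangle=\|\mathrm{Cov}(x)\|_{\rm F}^2$ and $\mathrm{Cov}(\nu)=A\,\mathrm{Cov}(b)A^{\mathsf T}$, Eqs. (7) and (8) control $D^x_{12}$.

For $u^x$, let $L$ be the power of two in $(N/2,N]$ and write

$$\langle x\rangle_K=(\langle x\rangle_K-\langle x\rangle_{K+1})+\sum_{\ell=1,2,4,\dots,L/2}(\langle x\rangle_{K+\ell}-\langle x\rangle_{K+2\ell})+\langle x\rangle_{K+L}.$$

Let $\xi$ be the term indexed by $\ell$, or the last term with $\ell=L$. It is $\mathcal F_{K+\ell}$-measurable. Up to a known quantity, $\xi\cdot x=\sum_{k\le K+\ell}\xi'_kb_k$, where $\xi'=\xi$ or $\xi'=-A^{\mathsf T}\xi$.

These summands are exchangeable, and $\mathcal F_K$ reveals $\ell$ of them. Estimating the total from this sample gives

$$\mathbb E\,\mathrm{Var}_K(\xi\cdot x)\le\frac{K+\ell}\ell\,\mathbb E\|\xi'\|^2.$$

The first term obeys this bound with $\ell=1$, by Cauchy–Schwarz. For every term, $\sum_K\mathbb E\|\xi\|^2=O(\ell N)$. Each of the $O(\ln N)$ terms therefore contributes $\tilde O(N^2)$, and $\sum_K\mathbb E\langle(u^x)^2\rangle=\tilde O(1)$.

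Next, $D^x_{11}=-2u^x+(\|x\|^2-\langle\|x\|^2\rangle)/N$, and the last term has mean square $O(1/N)$.

Finally, the chain rule for mutual information gives

$$\sum_KI\big(b_K;y^{K_{\max}}_N\mid\mathcal F_K^-,A\big)\le\tfrac12\ln\big(1+K_{\max}/(N\theta)\big).$$

By Pinsker's inequality and exchangeability, the $K$th term is at least $\mathbb E\|m-m^-\|^2/(2K)$. ∎

The next two lemmas describe the addition of one chip and of one user.

**Lemma 3.** Let $\bar\zeta=\langle\zeta(\nu_N)\rangle$, and let $\Phi$ be a tame function of $\mathcal F^-_K$ and $b$. Then

$$\mathbb E[\Phi\,\zeta(\nu_N)\bar\zeta]=\mathbb E\frac{\Phi}{2(v^-)^2}+\tilde O(\sqrt{e_K}),\qquad \mathbb EF=\mathbb E\frac1{v^-}+\tilde O(\sqrt{e_K}). \tag{9}$$

If $\langle\Phi\rangle^-=0$, then also

$$\mathbb E[\Phi\bar\zeta]=-\mathbb E\frac{\Phi u^-}{(v^-)^2}+\tilde O(e_K),\qquad \mathbb E\langle\Phi\rangle^2=\mathbb E\frac{\|\langle\Phi b\rangle^-\|^2}{Nv^-}+\tilde O(e_K). \tag{10}$$

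*Proof.* In this proof $\tilde b$, $D_{ll'}$ and $v$ refer to the system without the last chip. Let $n_\tau$ be the $\mathcal N(0,\tau)$ density. For a function $\Psi$ of $k$ replicas and derivative orders $j=(j_1,\dots,j_k)$, define

$$[\Psi;j](a,\tau)=\int p^{1-k}\Big\langle\Psi\prod_l n_\tau^{(j_l)}(r-a\cdot\tilde b^l)\Big\rangle^-dr,\qquad p=\langle n_\tau(r-a\cdot\tilde b)\rangle^-.$$

This is an expected posterior average after one more observation, with row $a$ and noise variance $\tau$. The averaged quantity is $\Psi$ times Hermite polynomials in the replicas' noise values. Each such value is marginally $\mathcal N(0,\tau)$, so these polynomials are tame.

Take $a$ to be the last row and $\tau=\theta$. The four left sides of the lemma are then the expectations of

$$\tfrac14[\Phi^1;2,2],\qquad[1;1,1],\qquad\tfrac12[\Phi^1;0,2],\qquad[\Phi^1\Phi^2;0,0].$$

Derivatives in a coordinate of $a$ produce brackets of the same kind with bounded extra factors. By Hölder's inequality they are bounded, uniformly in $a$, by variables of bounded mean. Binary and Gaussian chips share three moments, so Lindeberg's replacement costs $O(K/N^2)$. We may therefore take $a$ Gaussian.

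Let $\chi(t)=\mathbb E[\Psi;j]\big(\sqrt t\,a,\ \theta+(1-t)(v-\theta)\big)$. Differentiation in $t$ applies the operator

$$\mathcal D=\frac1{2N}\Delta_a-(v-\theta)\partial_\tau .$$

By the heat equation, $\mathcal D$ sends the factor $n^{(j_l)}_\tau$ to $\frac12D_{ll}\,n^{(j_l+2)}_\tau$. The cross term between two factors is $D_{ll'}\,n_\tau^{(j_l+1)}n_\tau^{(j_{l'}+1)}$. The power of $p$ gives the same terms with new replicas. Hence $\mathcal D[\Psi;j]$ is a finite linear combination of brackets $[\Psi D_{ll'};j']$, and every term of $\chi''$ contains two factors $D$.

At each $t$, $\mathbb ED_{11}^2\le e_K$, because a single replica has the law of the truth. Also, $N^2\mathbb ED_{12}^2$ is the mean squared Frobenius norm of the posterior mean of $\tilde b\tilde b^{\mathsf T}$. The observation at time $t$ is a degraded version of that at time $1$. By Jensen's inequality,

$$N^2\mathbb ED_{12}^2\le\mathbb E\|\mathrm{Cov}_K(b)+(m-m^-)(m-m^-)^{\mathsf T}\|_{\rm F}^2=O(N^2e_K).$$

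Equation (7) now gives $\chi(1)=\chi(0)+\chi'(0)+\tilde O(e_K)$, and Cauchy–Schwarz gives $\chi'(0)=O(\sqrt{e_K})$.

At $t=0$ the replicas are independent of $r$. Moreover $\int(n_v')^2/n_v=1/v$ and $\int(n_v'')^2/n_v=2/v^2$. This proves Eq. (9).

For centred $\Phi$, the last two brackets have $\chi(0)=0$. In $\chi'(0)$, only $D_{11}=-2u^-$ survives for the third bracket, and only $D_{12}$ for the fourth. This proves Eq. (10). ∎

**Lemma 4.** Consider $K$ users, with or without the last chip, and let $t=b_Km_K$. A subscript $*$ denotes the system with $K-1$ users. Let $\mathcal G_{K-1}$ be generated by $\nu$ and the first $K-1$ columns and bits. With errors measured in $L^1$,

$$\begin{aligned}
\mathbb E[\ln\tfrac2{1+t}\mid\mathcal G_{K-1}]&=H(F_*)+O(e_K+N^{-1/2}),\\
\mathbb E[t\mid\mathcal G_{K-1}]&=1-M(F_*)+O(e_K+N^{-1/2}),\\
\mathbb E[t-t^2\mid\mathcal G_{K-1}]&=-2\phi(F_*)Z_*/\sqrt N+O(e_K).
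\end{aligned} \tag{11}$$

*Proof.* The vector $a=a_Kb_K$ is independent of $\mathcal G_{K-1}$. Bayes' rule gives

$$\Lambda:=\frac{1-t}{1+t}=\big\langle e^{-2(a\cdot\nu+\|a\|^2)/\theta}\big\rangle_*,\qquad\mathbb E\Lambda=1.$$

Let $\Omega$ be the event that the first $K-1$ columns have operator norm at most $C$ and $\|y^{K-1}\|^2\le CN$. For large $C$ its complement is exponentially unlikely and contributes negligibly. On $\Omega$, every replica has $\|\nu\|^2=O(N)$. Jensen's inequality then gives, for fixed $|p|\ge1$ and large $N$,

$$\mathbb E[\Lambda^p;\Omega]=O(1). \tag{12}$$

Write any of the three functions in Eq. (11) as $\psi(\Lambda)$. In each case $\psi''$ is bounded and $\Lambda\psi'(\Lambda)$ is a polynomial in $t$.

Let $\Lambda_1$ be $\Lambda$ with $\|a\|^2$ replaced by its mean. Put $d=\langle\|\tilde\nu\|^2\rangle_*/N$ and

$$E=\frac{\mathbb E\|a\|^2}\theta-\frac d{\theta^2}=F_*-\frac{2Z_*}{\sqrt N},\qquad \Lambda_0=e^{-2E-2a\cdot\langle\nu\rangle_*/\theta},\qquad \eta=e^{-2a\cdot\tilde\nu/\theta-2d/\theta^2}-1.$$

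Then $\Lambda_1-\Lambda_0=\Lambda_0\langle\eta\rangle_*$, and

$$\psi(\Lambda_1)=\psi(\Lambda_0)+\Lambda_0\psi'(\Lambda_0)\langle\eta\rangle_*+O\big(\Lambda_0^2\langle\eta^1\eta^2\rangle_*\big).$$

Each term is a replica average of a smooth function of $(a\cdot\langle\nu\rangle_*,a\cdot\tilde\nu^1,a\cdot\tilde\nu^2)$, whose derivatives grow at most exponentially. Replacing binary $a$ by Gaussian $a$ costs $O(N^{-2}\sum_\mu\langle\nu_\mu^4\rangle_*)$, which has mean $O(1/N)$.

The Gaussian average is a function of the covariance matrix of these three variables, with bounded second derivatives. That matrix has replica mean $\mathrm{diag}(\theta^2F_*,d,d)$, and its deviations are $u^\nu$ and $D^\nu_{ll'}$. Replacing it by its mean therefore costs $O(e_K)$ in $L^1$. After this replacement $\eta^1,\eta^2,\Lambda_0$ are independent and the $\eta^l$ are centred, so the last two terms vanish. In particular, $\mathbb E[(\Lambda_1-\Lambda_0)^2;\Omega]=O(e_K)$.

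For binary chips $\Lambda=\Lambda_1$. For Gaussian chips let $\epsilon=\|a\|^2-\mathbb E\|a\|^2$. Then

$$\psi(\Lambda)=\psi(\Lambda_1)-2\epsilon\Lambda_1\psi'(\Lambda_1)/\theta+O(\epsilon^2).$$

Replacing $\Lambda_1$ by $\Lambda_0$ in the middle term costs $O(e_K)$. Its average is then $O(1/N)$, because $\Lambda_0$ depends on one coordinate of $a$ in a suitable orthonormal basis.

We are left with $\mathbb E_z\psi(e^{-2E-2\sqrt{F_*}z})$, which we expand about $E=F_*$. The three values there are $H(F_*)$, $1-M(F_*)$ and $0$. In the third case the derivative in $E$ is $e^{-F_*/2}(2c_3-c_1)=\phi(F_*)$, and the remainder is $O(Z_*^2/N)$. ∎

Let $\ell=\lceil\sqrt N\ln N\rceil$. Call $K\in(\ell,BN]$ *good* if

$$e_K\le N^{-1/2}(\ln N)^{-c}\quad\text{and}\quad\sum_{K-\ell<J\le K}e_J\le1/\ln N.$$

Here $c$ is a constant exceeding all the logarithmic powers in the error terms. By Lemma 2, **only $\tilde O(\sqrt N)$ values of $K\le BN$ are not good**.

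**Proposition 5.** Let the noise variance tend to $\theta>0$, and let $K$ be good with $K/N\to\beta>0$. Every subsequence has a further subsequence along which, for some solution $\gamma$ of Eq. (3),

$$\kappa(\gamma,\beta)\,\mathbb E[Zg(T)]-\mathbb E[g'(T)f'(X)]\to0 \tag{13}$$

for every bounded $g$ with two bounded derivatives. Off $\mathcal L$, $\gamma$ is the minimiser of $V$.

If $f$ is the identity, then $\kappa\ge2\theta^2$, $Z$ converges in law to $\mathcal N(0,1/\kappa)$, and $\mathbb EZ^2\to1/\kappa$.

*Proof. Step 1: concentration.* Let $p^J$ be the conditional density of $y^J$ given $A$, evaluated at the data. Absorbing the bits into the columns makes the rows independent. Deleting a row changes $\ln p^J$ by the logarithm of a predictive density. This logarithm is bounded above, and Jensen's inequality bounds its second moment. The Efron–Stein inequality gives $\mathrm{Var}\ln p^J=O(N)$.

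Let $t_J$ be the variable of Lemma 4 for $J$ users. Then

$$\frac1\ell\sum_{K-\ell<J\le K}\ln\frac2{1+t_J}=\ln2+\frac{\ln p^K-\ln p^{K-\ell}}\ell$$

has variance $o(1)$. The summands are adapted to $\mathcal G_J$, and have bounded second moments because $\mathbb E\Lambda=1$. Subtracting their conditional means and using Lemma 4, this average is within $o(1)$ in $L^1$ of the window average of $H(F)$.

By goodness, $F$ varies by $o(1)$ in $L^1$ over the window. Thus $H(F)$ concentrates. Since $H$ is strictly decreasing and $F$ is tight, $F\to\gamma$ in probability along a subsequence, for some constant $\gamma$.

Put $Q=K^{-1}\sum_{k\le K}m_k^2$. Exchangeability gives $\mathbb EQ=\mathbb Et$ and $\mathbb EQ^2=\mathbb E[tQ]=\mathbb E[tQ_*]+o(1)$. Lemma 4 then gives $Q\to1-M(\gamma)$ in probability. Hence $v\to\theta+\beta M(\gamma)$, and Eq. (9) shows that $\gamma$ solves Eq. (3).

Since $e_K\to0$, the same limits hold with a user or a chip removed. Also $\mathbb E(b\cdot b'/K)^2=\mathbb EQ^2+o(1)$ for the first $K$ bits, so Eq. (5) identifies $\gamma$ off $\mathcal L$.

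*Step 2: removing a chip.* Let $x=f(X^-)-T^-$. Equations (8) and (10) give $\mathbb E(T-T^-)^2=\tilde O(e_K)$. The chips are exchangeable and $\mathbb E[\bar\zeta\mid\mathcal F_K^-]=0$. Taylor's formula and Eq. (7) give

$$\mathbb E[Zg(T)]=\sqrt N\,\mathbb E[\bar\zeta g(T)]=\sqrt N\,\mathbb E[\bar\zeta g'(T^-)(f(X)-T^-)]+\tilde O(\sqrt Ne_K).$$

Now $f(X)-T^-=x+f'(X^-)\zeta(\nu_N)/\sqrt N+O(\zeta(\nu_N)^2/N)$. Lemma 3 therefore yields

$$\mathbb E[Zg(T)]=-\sqrt N\,\mathbb E\frac{g'(T^-)\,x\,u^-}{(v^-)^2}+\frac{\gamma^2}2\mathbb E[g'(T)f'(X)]+o(1). \tag{14}$$

*Step 3: removing a user.* Work without the last chip, and omit the minus signs. Put $W=m_K(b_K-m_K)=t-t^2$ and $\Gamma=g(T)/v^2$. Then $\mathbb E[W\Gamma]=0$, while Lemma 4 gives

$$\mathbb E[W\Gamma_*]=-\frac2{\sqrt N}\mathbb E[\phi(F_*)Z_*\Gamma_*]+O(e_K).$$

Expand $\Gamma_*-\Gamma$ to first order, using

$$v_*-v=-\frac{2m\cdot(m_*-m)+\|m_*-m\|^2}N.$$

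All quadratic terms have mean $O(e_K)$. Since $W$ is $\mathcal F_{K-1}$-measurable, in the linear terms we may replace $T_*-T$ by $x$, and $m\cdot(m_*-m)/N$ by $u$. By exchangeability we may then replace $W$ by its average over users, which is $Nu/K$. The term coming from $v$ becomes $O(\mathbb Eu^2)=O(e_K)$. Hence

$$\frac NK\,\mathbb E\frac{g'(T)\,x\,u}{v^2}=-\frac2{\sqrt N}\mathbb E[\phi(F_*)Z_*\Gamma_*]+O(e_K).$$

Here $\mathbb E[Z_*g(T_*)]=\mathbb E[Xg(T_*)]$, and restoring the user and the chip changes this by $o(1)$. The first term on the right of Eq. (14) is thus $2\beta\phi(\gamma)\gamma^2\,\mathbb E[Zg(T)]+o(1)$. This proves Eq. (13).

If $f$ is the identity, then $T=Z$ is tame. Every limit law satisfies $\kappa\,\mathbb E[Zg(Z)]=\mathbb Eg'(Z)$. Taking $g=\tanh$ gives $\kappa>0$, and Stein's characterisation gives normality. Finally, $\mathbb EZ^2\le\mathbb EX^2=1/(2\theta^2)$. ∎

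## III. Results

Let $P^K_\theta$ be the law of $(A,y)$, with density $p_\theta$. For a prior $w$ on the noise variance, let $P_w^K$ be the mixture, with density $p_w$. The *mixture detector* $m^w$ is the posterior mean of $b$ under this mixture. It minimises the $w$-averages of both regrets.

Revealing $b_K$ and cancelling its signal leaves a system with $K-1$ users. The chain rule for relative entropy therefore gives an exact identity for the regret of $m^w$:

$$R_K^w(\theta)=\mathrm{KL}(P_\theta^{K-1}\|P_w^{K-1})-\mathrm{KL}(P_\theta^K\|P_w^K). \tag{15}$$

Write $L(h)=p_{\theta+h/\sqrt N}/p_\theta$. It is the conditional expectation of the likelihood ratio of $\nu$, which we call $L_\nu(h)$. For bounded $h$ and large $N$, each fixed positive or negative moment of either ratio is bounded. Put

$$\Pi=\sqrt N\,\frac{p_w}{p_\theta}=\int L(h)\,w(\theta+h/\sqrt N)\,dh .$$

The power estimate of Ref. [1] controls this integral.

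**Lemma 6.** Let $K\le BN$, and let $w$ be a density with $(1+\theta)^2w(\theta)$ bounded. Suppose $\int_0^1w(\theta+h/\sqrt N)\,dh$ is bounded away from zero. Then $\ln\Pi$ has exponential tails under $P_\theta^K$, uniformly for large $N$. The contribution of $|h|>2h_0$ to $\Pi$ tends to zero in probability as $h_0\to\infty$, uniformly in $N$.

*Proof.* Restricting to $0\le h\le1$ and applying Jensen's inequality gives $\mathbb E\Pi^{-1}=O(1)$.

Let $\hat h=\sqrt N(\|y\|^2/N-K/N-\theta)$. At noise variance $\theta'=\theta+h/\sqrt N$, it has mean $h$ and variance at most $2(\theta'+B)^2$. For $h_0\ge1$, Chebyshev's inequality gives $P_\theta(|\hat h|>h_0)\le C/h_0^2$ and

$$\mathbb E\Big[\mathbf 1_{|\hat h|\le h_0}\int_{|h|>2h_0}L(h)\,w(\theta+h/\sqrt N)\,dh\Big]\le\int_{|h|>2h_0}\frac C{h^2}\,dh=\frac C{h_0}.$$

The range $|h|\le2h_0$ contributes $O(h_0)$ in mean. Hence $P_\theta(\Pi>h_0^3)=O(h_0^{-2})$. ∎

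Fix any $\theta_0>0$, and let $w_0(\theta)=e^{\theta_0-\theta}$ for $\theta>\theta_0$. We first average over the load.

**Theorem 1.** Let $0<\beta_1<\beta_2$. If $\theta>\theta_0$ and neither $(\beta_i,\theta)$ lies on $\mathcal L$, then

$$\sum_{\beta_1N<K\le\beta_2N}R_K^{w_0}(\theta)\longrightarrow\frac12\ln\frac{\kappa_{\beta_2}}{\kappa_{\beta_1}}. \tag{16}$$

For every family of blind detectors and almost every $\theta>0$, the upper limit of the corresponding sum is at least the right side.

*Proof.* Let $K/N\to\beta$ with $(\beta,\theta)\notin\mathcal L$, and put $j=1/\kappa_\beta$. For now, allow any noise variances tending to $\theta$.

Fix a bounded $f$. Choose $K'\le K\le K''$ within $o(N)$ of $K$, good for both $f$ and the identity. Since $Z$ is a martingale and its second moments at $K'$ and $K''$ both tend to $j$, its three values differ by $o(1)$ in $L^2$.

Apply Proposition 5, taking $g$ equal to the identity on the range of $f$. At $K$ itself, $Z$ converges in law to $\mathcal N(0,j)$ and

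$$\mathbb E[Zf(X)]-j\,\mathbb Ef'(X)\to0 .$$

Since $L_\nu(h)-e^{hX-h^2/(4\theta^2)}\to0$ in $L^2$, truncating the exponential gives $\mathbb E[ZL(h)]\to hj$.

Apply the last limit at the base points $\theta+h'/\sqrt N$, with shift $h-h'$, and integrate the score over $h'$. This gives

$$\mathbb E[L(h)\ln L(h)]\to\int_0^h(h-h')j\,dh'=h^2j/2 .$$

In any joint limit $(Z,L)$, both $L$ and $e^{hZ-h^2j/2}$ have mean one. Their relative entropy is $h^2j/2-h^2j+h^2j/2=0$, so they are equal. Thus $L(h)-e^{hZ-h^2j/2}\to0$ in $L^1$.

Let $w$ be as in Lemma 6, and let $\theta$ be a Lebesgue point of $w$ with $w(\theta)>0$. Then $\Pi$ converges in law to $w(\theta)\sqrt{2\pi/j}\,e^{Z^2/(2j)}$, and $\ln\Pi$ is uniformly integrable. Therefore

$$\mathrm{KL}(P_\theta^K\|P_w^K)=\frac12\ln\frac N{2\pi e\,\kappa_\beta}-\ln w(\theta)+o(1).$$

Summing Eq. (15) proves Eq. (16) for every such $w$, including $w_0$.

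Suppose the converse fails. Then there are $\epsilon>0$ and a compact set of noise levels, of positive measure, on which the sum stays $\epsilon$ below the right side of Eq. (16) for all large $N$. Take $w$ uniform on that set. Equation (16) holds for $m^w$ at almost every point of the set, by Lemma 1(b). Since regrets are nonnegative, Fatou's lemma contradicts the optimality of $m^w$ for the $w$-average. ∎

Let $\theta_c=1/\gamma_c-\beta_cM(\gamma_c)$. Numerically $(\beta_c^{-1},\theta_c)\approx(0.68,0.15)$, which is the critical point of Ref. [1]. Away from it and from $\mathcal L$, the minimiser has $\lambda<1$ and $d\gamma/d\beta=-\gamma^2M/(1-\lambda)$. By Eq. (6), the regret averaged over a short interval of loads is asymptotically $\rho/N$, where

$$\rho=\frac12\frac{d\ln\kappa_\beta}{d\beta}=\frac{2M}{\gamma\kappa_\beta}\Big(\omega_1+\frac{\lambda\,\omega_3}{1-\lambda}\Big)>0 .$$

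At $\theta=\theta_c$, Lemma 1(a) gives $|\beta-\beta_c|\asymp|\gamma-\gamma_c|^3$ and $1-\lambda\asymp(\gamma-\gamma_c)^2$. Hence $\rho$ diverges as $|\beta-\beta_c|^{-2/3}$.

We now turn to individual values of $K$.

**Theorem 2.** Uniformly for $1\le K\le BN$ and $\theta$ in a compact subset of $(\theta_0,\infty)$, the detector $m^{w_0}$ has $R_K(\theta)=O(N^{-1/2})$ and $S_K(\theta)=O(N^{-1/2})$.

*Proof.* Write $P$ for $P^{K-1}$. Let $\tilde P$ be obtained from $P^K$ by forgetting the last column, so that the last user acts as extra noise $a=a_Kb_K$.

For Gaussian chips, $\nu+a$ is Gaussian with variance $\theta'=\theta+1/N$. For binary chips, put $\theta'=\theta^2/(\theta-1/N)$. The inequality $\cosh x\le e^{x^2/2}$ bounds the density of $\nu+a$ by the $\mathcal N(0,\theta'I)$ density times

$$\big(1-1/(N\theta)\big)^{-N/2}e^{-1/(2\theta)}=1+O(1/N).$$

In both cases $0\le\theta'-\theta=O(1/N)$ and $d\theta'/d\theta=1+O(N^{-2})$, uniformly for $\theta>\theta_0$. Changing variables in the mixture gives $\tilde p_{w_0}\le(1+C/N)\,p_{w_0}$.

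Put $Y=\ln(p_\theta/p_{w_0})$. Data processing and nonnegativity of relative entropy give

$$\mathrm{KL}(P^K_\theta\|P^K_{w_0})\ge\mathrm{KL}(\tilde P_\theta\|\tilde P_{w_0})\ge\mathbb E_{\tilde P_\theta}Y-C/N .$$

By Eq. (15) and Cauchy–Schwarz,

$$R_K(\theta)\le\mathbb E_{P_\theta}Y-\mathbb E_{\tilde P_\theta}Y+\frac CN\le\sqrt{\chi^2(\tilde P_\theta\|P_\theta)\,\mathrm{Var}_{P_\theta}Y}+\frac CN .$$

Lemma 6 bounds the variance by a constant. With $a'$ an independent copy of $a$, data processing gives $\chi^2\le\mathbb Ee^{a\cdot a'/\theta}-1=O(1/N)$. Finally, $S_K\le2R_K$. ∎

On the first order line this exponent is attained.

**Theorem 3.** Let $(\beta,\theta)\in\mathcal L$. There are constants $h,c>0$ and integers $K=K_N$, with $K/N\to\beta$, such that the following holds for all large $N$. With $\Theta=\{\theta,\theta+h/\sqrt N\}$, every blind detector satisfies

$$\max_{\vartheta\in\Theta}R_K(\vartheta)\ge\frac1{\sqrt N(\ln N)^c},\qquad\max_{\vartheta\in\Theta}S_K(\vartheta)\ge N^{-1/2-o(1)} .$$

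*Proof.* Take $f$ to be the identity, and let $j_K=\mathbb EZ^2$ for $K$ users. This is nonincreasing in $K$. Proposition 5 gives $\kappa\ge2\theta^2$ at minimisers off $\mathcal L$, and hence at their limits $\gamma_1,\gamma_2$. By Lemma 1(b),

$$\delta=\frac1{\kappa(\gamma_2,\beta)}-\frac1{\kappa(\gamma_1,\beta)}>0 .$$

Let $\mathcal S$ be the set of values $1/\kappa(\gamma,\beta)$ at solutions of Eq. (3) with $\kappa>0$. It has at most three elements.

Fix a small $\epsilon>0$, and consider the good $K$ with $|K/N-\beta|\le\epsilon$. For large $N$, Proposition 5 places every such $j_K$ within $\delta/10$ of $\mathcal S$. Applying it at nearby loads off $\mathcal L$ shows that both $1/\kappa(\gamma_i,\beta)$ are approached to this accuracy.

Between these two values, $\mathcal S$ has a gap of length at least $\delta/2$. So two consecutive good values $K'<K''$ satisfy

$$j_{K'}-j_{K''}\ge3\delta/10,\qquad K''-K'=\tilde O(\sqrt N). \tag{17}$$

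Let $w$ be uniform on $\Theta$, and let $I_K$ be the $w$-average of $\mathrm{KL}(P^K_\vartheta\|P^K_w)$. Then $I_K=\mathbb E\,\Xi(L(h))$, where

$$\Xi(l)=\frac l2\ln\frac{2l}{1+l}+\frac12\ln\frac2{1+l}=\frac{(l-1)^2}8+O(|l-1|^3).$$

For $0<h\le1$, we have $L_\nu(h)=1+hX+O(h^2)$ in $L^3$. Conditioning gives $L(h)=1+hZ+O(h^2)$, and hence $I_K=h^2j_K/8+O(h^3)$, uniformly in $K$ and large $N$.

Fix $h$ so small that $I_{K'}-I_{K''}\ge h^2\delta/40$. By Eq. (17), some $K\in(K',K'']$ has

$$I_{K-1}-I_K\ge N^{-1/2}(\ln N)^{-c}.$$

By Eq. (15), the left side is the average regret of $m^w$, which no blind detector can beat. The constants do not depend on $\epsilon$, so we may let $\epsilon\to0$ slowly. This proves the first bound.

For the second, draw $\vartheta$ from $w$. The least average of $S_K$ is $\bar S=\mathbb E(m_K^\vartheta-m^w_K)^2$. The relative entropy between the two laws of $b_K$ is at most

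$$\frac{(m_K^\vartheta-m^w_K)^2}{1-(m_K^w)^2}.$$

Let $\Lambda_{(1)},\Lambda_{(2)}$ be the ratios of Lemma 4 computed with the two assumed variances. Since $m^w_K$ lies between the two informed means,

$$\frac1{1-(m^w_K)^2}\le\sum_{i=1}^2\frac{2+\Lambda_{(i)}+\Lambda_{(i)}^{-1}}4 .$$

Equation (12) applies whichever variance is true, because it uses only the event $\Omega$ and the independence of the last column. Off $\Omega$, the relative entropy is at most $\ln2+\sum_i|\ln\Lambda_{(i)}|$, whose second moment is polynomially bounded. For each fixed $p>1$, Hölder's inequality gives

$$I_{K-1}-I_K\le C_p\,\bar S^{\,1-1/p}+e^{-c'N}.$$

As $p$ is arbitrary, $\bar S\ge N^{-1/2-o(1)}$. ∎

## IV. Conclusions

Doing without the noise level, as proposed in Ref. [1], has a finite size cost that no detector can remove. Averaged over loads, the cost in cross-entropy is of order $1/N$, with a coefficient that diverges at the critical point.

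At the equilibrium first order line, the information that the data carry about the noise jumps. Equation (15) turns that jump into regret, and a fixed part of it falls on $\tilde O(\sqrt N)$ values of $K$. The worst-case regret near the line is therefore $N^{-1/2}$, up to logarithmic factors.

Three questions remain open here: whether the logarithmic factors can be removed, whether a similar lower bound holds for the bit error rate of hard decisions, and whether a polynomial time detector can attain these regrets.

## References

[1] J. P. Neirotti and D. Saad, *Efficient Bayesian inference for learning in the Ising linear perceptron and signal detection in CDMA*, arXiv:cond-mat/0509763.

[2] Y. Kabashima, J. Phys. A **36**, 11111 (2003).

[3] T. Tanaka, IEEE Trans. Inf. Theory **48**, 2888 (2002).

[4] G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); arXiv:1708.03395.

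[6] U. S. Kamilov, S. Rangan, A. K. Fletcher and M. Unser, IEEE Trans. Inf. Theory **60**, 2969 (2014).

[7] L. H. Dicker, Biometrika **101**, 269 (2014).

[8] S. Lee and N. Deb, *Parametric mean-field empirical Bayes in high-dimensional linear regression*, arXiv:2601.16842.

[9] Y. Polyanskiy and Y. Wu, *Sharp regret bounds for empirical Bayes and compound decision problems*, arXiv:2109.03943.

[10] B. S. Clarke and A. R. Barron, IEEE Trans. Inf. Theory **36**, 453 (1990).

[11] J. Rissanen, IEEE Trans. Inf. Theory **30**, 629 (1984).

[12] A. Montanari and D. Tse, *Analysis of belief propagation for non-linear problems: the example of CDMA*, arXiv:cs/0602028.

[13] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[14] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).
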